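# Half the Horizon: The Pass Complexity of Strong Krylov Coresets in Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong Krylov coreset is a weighted set of rows that preserves a least-squares objective on the affine Krylov space of $T$ gradient descent steps. Its size depends on $T$ rather than on the dimension $d$, but the known construction reads the data about $T$ times. We study how many passes are needed when the $n$ rows arrive in a worst-case order with precision $L$. With $\lfloor T/2\rfloor+1$ passes and $d\cdot\mathrm{poly}(T,1/\epsilon,L,\log(nd))$ bits of memory, we find the indices and weights of a coreset with $O(T/\epsilon^2)$ rows. With $p\le T/2$ passes and $d\ge Cp^2$, every randomized algorithm must return $\Omega(d/p^2)$ rows or use $\Omega(d^2/p^5)$ bits. This holds at precision $O(p^2+p\log d)$, even if the objective need only be preserved within a factor $d$ and the design matrix is within $1/d$ of the identity. Thus, for $T=d^{o(1)}$, polynomially subquadratic memory and polynomially sublinear coreset size, the optimal number of passes is exactly $\lfloor T/2\rfloor+1$. In the same regime, computing the Krylov space itself takes exactly $T$ passes.

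## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$ define the objective
$$F(x)=\tfrac12\|Ax-b\|^2 .$$
Put $H=A^\top A$ and $g_0=A^\top(Ax_0-b)$. Whatever the step sizes, $T$ steps of gradient descent (GD) from $x_0$ stay in
$$\mathcal K_T=x_0+\operatorname{span}\{g_0,Hg_0,\dots,H^{T-1}g_0\}.$$
Anonymous (2026) showed that $O(T\epsilon^{-2}\log T)$ weighted rows preserve $F$ on all of $\mathcal K_T$, and called such a subset a strong Krylov coreset.

Their construction builds a basis of the Krylov space and then samples rows. It takes $T+1$ passes when consecutive products with $A$ and $A^\top$ are fused, which is no fewer than GD itself. They reduce the number of full passes to $O(\sqrt T)$ only for a weaker guarantee. This leaves the question: *must a strong Krylov coreset cost as many passes as the space that it preserves?*

The question is meaningful only under a memory bound, since an algorithm that can store $H$ needs just one pass (Section 3). We show that, below this memory level and for $T\ll d$, half of the passes can be removed and not one more.

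The saving comes from working at both ends. Row selection needs only a linear sketch of the residual vectors, and each sketched entry is a bilinear form in a power of $H$. One pass can advance both the sketch and the gradient, so the power grows by two.

The lower bound must exclude every other use of the memory. A coreset is a short list of indices and weights, so the difficulty cannot come from having to output a long vector. We instead hide one indispensable pair of rows among many candidates. Recognizing it requires deciding whether a product $u^\top W_{2p-1}\cdots W_1w$ vanishes, and we prove that $p$ passes do not suffice for this test.

### 1.1 Our Contributions

- **A construction in half the horizon.** Using $\lfloor T/2\rfloor+1$ passes and $d\cdot\mathrm{poly}(T,1/\epsilon,L,\log(nd))$ bits, we find the indices and weights of a strong Krylov coreset with $O(T/\epsilon^2)$ rows (Theorem 3.3).
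- **A matching lower bound.** For $p\le T/2$ and $d\ge Cp^2$, a $p$-pass algorithm on worst-case streams needs $\Omega(d/p^2)$ rows or $\Omega(d^2/p^5)$ bits (Theorem 4.4). The hard matrices have $d$ rows and condition number $1+O(1/d)$. For $T=d^{o(1)}$, removing a single pass therefore forces the algorithm to keep $d^{1-o(1)}$ rows or to use $d^{2-o(1)}$ bits.
- **A separation between the coreset and its space.** For $d\ge CT^2$, computing a basis of the Krylov space in $T-1$ passes needs $\Omega(d^2/T^4)$ bits (Proposition 4.6). In small memory, no construction that first builds the basis can obtain our factor of two.

### 1.2 Other Related Work

**Lower bounds for regression.** Quadratic memory bounds for solving regression problems are due to Clarkson & Woodruff (2009) and Dagan et al. (2019). Dereziński et al. (2026) bound the number of matrix–vector products needed to solve a linear system. These results concern solvers, whereas GD converges very quickly on our instances. We know of no earlier pass lower bound for Krylov coresets.

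**Pointer chasing.** Our induction over rounds follows the pattern of Nisan & Wigderson (1993). Chasing from both ends appears in Guruswami & Onak (2016), and Bafna et al. (2019) show that it halves the rounds needed to verify a pointer. A table of $d$ pointers has only $O(d\log d)$ bits, so it cannot yield a quadratic memory bound. Chen et al. (2021) obtain nearly quadratic bounds for reachability with $o(\sqrt{\log d})$ passes. We replace pointer tables by dense Gaussian matrices and obtain the exact number of passes.

**Anticoncentration.** Our geometric lemmas extract many well-separated vectors from a large set, an idea used for Gap-Hamming by Chakrabarti & Regev (2012) and Sherstov (2012). Lemma B.2 is also close to the marginal density bounds of Dann et al. (2016). We need such estimates at very small scales and through many rounds.

**Sampling from sketches.** Rows can be sampled by importance from a linear sketch (Mahabadi et al., 2020; Munteanu & Omlor, 2024), building on precision sampling (Andoni et al., 2011). Lemma 3.2 is a variant of these methods, proved for completeness. Lemma 3.1 applies to a sketch the classical fact that $j$ Lanczos steps determine about $2j$ moments (Golub & Meurant, 2010).

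## 2 Preliminaries

Norms are Euclidean or spectral unless marked otherwise, and $\hat v=v/\|v\|$. The letters $c,C$ denote positive absolute constants. We assume $n,d\ge2$ and write $a_i^\top$ for row $i$ of $A$. For a set $S$ of rows with weights $\omega_i>0$, let $\|y\|_S^2=\sum_{i\in S}\omega_iy_i^2$ and $F_S(x)=\frac12\|Ax-b\|_S^2$.

**Krylov spaces.** Put $r_0=Ax_0-b$, $P=AA^\top$ and $\mathcal V_T=\mathcal K_T-x_0$. Since $AH^{t-1}g_0=P^tr_0$, the residuals over $\mathcal K_T$ span
$$\mathcal U_T=\operatorname{col}(X),\qquad X=[r_0,Pr_0,\dots,P^Tr_0].$$

**Definition 2.1** (Anonymous, 2026). A weighted set $S$ is an *$\epsilon$-strong Krylov coreset* if $|F_S(x)-F(x)|\le\epsilon F(x)$ for all $x\in\mathcal K_T$.

Our lower bound uses only the weaker condition
$$F(x)/d\le F_S(x)\le d\,F(x)\qquad(x\in\mathcal K_T),\tag{1}$$
which holds whenever $\epsilon\le1/2$. Scalar multiples of the residuals are dense in $\mathcal U_T$. Hence (1) implies $\|y\|^2/d\le\|y\|_S^2\le d\|y\|^2$ for every $y\in\mathcal U_T$.

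**Streaming model.** An input has *precision $L$* if all entries of $A,b,x_0$ are multiples of $2^{-L}$ of magnitude at most $2^L$. In each pass, the triples $(i,a_i,b_i)$ arrive in the same worst-case order. An algorithm has *memory $s$* if it retains at most $s$ bits after each row. It outputs indices and weights from its final state. Copying out the selected rows, if desired, takes one further pass.

Our lower bounds allow unlimited computation and a free random string. Our algorithm stores its own random seed.

## 3 Construction in Half the Horizon

We never form $X$. We compute a sketch $\Phi X$ and select the rows from it.

**Two-sided evaluation.** Let $g_j=H^jg_0$ and $Z_j=H^jA^\top\Phi^\top$. Then
$$Z_j^\top g_{j'}=\Phi AH^{j+j'}A^\top r_0=\Phi P^{j+j'+1}r_0 .\tag{2}$$
Both $g_j$ and $Z_j$ are available after $j+1$ passes.

> **Algorithm 1: Two-sided Krylov coreset**
>
> 1. Draw the seed of the sketch $\Phi$ of Lemma 3.2, with $q=T+1$.
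> 2. In the first pass, accumulate $\Phi r_0$, $g_0$ and $Z_0$. Record $\Phi r_0$ and $\Phi Pr_0=Z_0^\top g_0$.
> 3. For $j=1,\dots,\lfloor T/2\rfloor$:
>    - In one pass, accumulate $g_j=\sum_ia_i(a_i^\top g_{j-1})$ and $Z_j=\sum_ia_i(a_i^\top Z_{j-1})$.
>    - Record $\Phi P^{2j}r_0=Z_{j-1}^\top g_j$ and $\Phi P^{2j+1}r_0=Z_j^\top g_j$.
>    - Discard $g_{j-1}$ and $Z_{j-1}$.
> 4. Return the weighted set decoded from $\Phi X$.

**Lemma 3.1.** *Let $1\le T\le d$. Let $\Phi\in\mathbb Z^{\ell\times n}$ have entries of magnitude $O(n)$ and columns that can be generated from a seed. Steps 2–3 compute $\Phi X$ exactly in $\lfloor T/2\rfloor+1$ passes, using $O(d\ell T(L+\log(nd)))$ bits besides the seed.*

**Row selection.** The sketch must be fixed before $X$ is known, and no pass remains for checking the selected rows. The next lemma meets both requirements.

**Lemma 3.2.** *Let $q\ge1$ and $\epsilon\in(0,1/2]$. There is a random integer matrix $\Phi$ with $\ell=O(q^3\epsilon^{-4}\log^2n)$ rows, entries of magnitude $O(n)$ and a seed of $O(\log^2(n\ell))$ bits, with the following property. For each $X\in\mathbb R^{n\times q}$, with probability at least $2/3$, a decoder given $\Phi X$ and the seed finds a weighted set $S$ of size $O(q/\epsilon^2)$ such that*
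$$\big|\|y\|_S^2-\|y\|^2\big|\le\epsilon\|y\|^2\qquad(y\in\operatorname{col}(X)).$$

These lemmas give the upper bound. The proofs are in Appendix A.

**Theorem 3.3.** *Let $1\le T\le d$ and $\epsilon\in(0,1/2]$. On any input of precision $L$, Algorithm 1 returns an $\epsilon$-strong Krylov coreset with $O(T/\epsilon^2)$ rows, with probability at least $2/3$. It makes $\lfloor T/2\rfloor+1$ passes and has memory*
$$O\big(d\,T^4\epsilon^{-4}(L+\log(nd))\log^2n\big).$$
*With $O(d^2(L+\log n))$ additional bits, one pass suffices.*

## 4 Lower Bound

Fix a number of passes $p\ge1$ and put $k=2p$. We first study a communication game and then embed it in a regression problem.

**The zero-testing game.** There are players $0,\dots,k$. Player $0$ holds $w_0\in\mathbb R^m$, player $k$ holds $u_0\in\mathbb R^m$, and each other player $j$ holds $W_j\in\mathbb R^{m\times m}$. All entries are independent standard Gaussians. In each of $p$ rounds, the players write $s'$ bits each on a shared board, in the order
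$$p;\qquad p-1,\dots,0;\qquad p+1,\dots,k.\tag{3}$$
This order runs outward from the middle, so the natural protocol advances only one step inward from each end per round.

For $1\le j<k$, define
$$w_j=W_j\hat w_{j-1},\qquad u_j=W_{k-j}^\top\hat u_{j-1}.$$
Each of these vectors is standard Gaussian. So is the scalar $\zeta=\langle\hat u_{k-1},w_0\rangle$, and
$$u_0^\top W_{k-1}\cdots W_1w_0=\zeta\prod_{j=0}^{k-1}\|u_j\|.\tag{4}$$

**Lemma 4.1.** *Let $m\ge8p$ and $s'\le m^2/(8p^2)$. For every protocol with public randomness, every event $\mathcal O$ determined by the board and that randomness, and every $t>0$,*
$$\Pr[\mathcal O,\ |\zeta|\le t]\le e^{210p}\,t\,\Pr[\mathcal O]+13p\,e^{-m}.$$

The factor $e^{210p}$ does not depend on $t$. A sufficiently rare event therefore stays rare when $\zeta$ is conditioned to be tiny, as long as $t\gg pe^{-m}$.

**Hiding the test.** Put $N=2m$. Draw independent standard Gaussian matrices $M_1,\dots,M_{k-1}\in\mathbb R^{N\times N}$ and $M_k\in\mathbb R^{(m+1)\times N}$, and a standard Gaussian vector $g\in\mathbb R^N$. Let $\Gamma=M_k\cdots M_1$.

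Let $v^{(0)}$ be the projection of $g$ onto $\ker\Gamma$. For $1\le i\le m+1$, let $v^{(i)}$ be its projection onto $\{x:\Gamma x\in\operatorname{span}(e_i)\}$. Each $v^{(i)}$ encodes a copy of the game, and all these copies reduce to the same input when $\zeta=0$.

**Lemma 4.2.** *Fix $i\ge1$. Using public randomness and no communication, the players can generate $(v^{(i)},M_1,\dots,M_k)$ so that player $0$ knows $v^{(i)}$ and player $j\ge1$ knows $M_j$. Moreover,*
$$v^{(i)}=v^{(0)}+\zeta z,\qquad \Gamma v^{(i)}=\Big(\zeta\prod_{j=0}^{k-1}\|u_j\|\Big)e_i,$$
*where $z$ is a unit vector and $\zeta$ is independent of $(v^{(0)},M_1,\dots,M_k)$.*

**The regression instance.** Let $m=\lfloor d/(12p)\rfloor$, and let $Q$ be the least power of two that is at least $e^{300p}d^3$. Given $(v,M_1,\dots,M_k)$, round each $M_j/\sqrt N$ entrywise to multiples of $1/Q$, obtaining $\widetilde M_j$. With a public uniform $\vartheta\in[0,1]$, set
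$$\widetilde v=Q^{-1}\big\lfloor Qv/\sqrt N+\vartheta\mathbf 1\big\rfloor .$$
Replace any of these rounded objects by zero if its norm exceeds $4$.

Split $(\mathbb R^N)^k\oplus\mathbb R^{m+1}$ into layers $0,\dots,k$. Let $h$ equal $\widetilde v$ on layer $0$ and vanish elsewhere. Let $E$ annihilate layer $k$ and map layer $j-1$ to layer $j$ by $\tau_j\widetilde M_j$, where $\tau_j=Q^{j-k-1}$. Define
$$A=I+\frac12\begin{pmatrix}E&-E\\-E&E\end{pmatrix},\qquad x_0=0,\qquad r_0=-b=\binom{h}{-h}+5\cdot\mathbf 1.\tag{5}$$
The dimension is $2(kN+m+1)\le d$. Pad it to $d$ with identity rows whose labels are $-5$. Then $\|A-I\|\le4/Q\le1/d$, and the precision is $O(p^2+p\log d)$.

The increasing scales $\tau_j$ make $(P-I)^kr_0$ concentrate on the last layer. The constant part of $r_0$ prevents a coreset from using huge weights. Say that $S$ *hits $i$* if it contains one of the two rows that correspond to coordinate $i$ of layer $k$.

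**Lemma 4.3.** *Build (5) from $v^{(i)}$, where $i\ge1$, and let $T\ge k$. Except with probability $e^{-250p}+5pe^{-m}$, every weighted set satisfying (1) hits $i$.*

On the instance built from $v^{(0)}$, a short output must often miss some fixed $i$. By Lemma 4.1 it then misses $i$ too often on the instance built from $v^{(i)}$. Appendix B gives the details and proves the following theorem.

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge1$, $T\ge2p$ and $d\ge Cp^2$. Suppose that a $p$-pass algorithm returns, with probability at least $2/3$ on each input, at most $cd/p^2$ weighted rows satisfying (1). Then its memory exceeds $cd^2/p^5$. This holds even if the inputs are restricted to $n=d$, $x_0=0$, $\|A-I\|\le1/d$ and precision $C(p^2+p\log d)$.*

Appending zero rows extends the theorem to any $n\ge d$. Taking $p=\lfloor T/2\rfloor$ and comparing with Theorem 3.3 gives the exact threshold.

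**Corollary 4.5.** *Fix $\epsilon\in(0,1/2]$ and $\nu\in(0,1)$. Let $2\le T\le d^{o(1)}$, $d\le n\le d^{O(1)}$ and $C(T^2+T\log d)\le L\le d^{o(1)}$. Consider algorithms with memory $d^{2-\nu}$ that find an $\epsilon$-strong Krylov coreset of at most $d^{1-\nu}$ rows with probability at least $2/3$. For large $d$, the least number of passes made by such an algorithm is exactly $\lfloor T/2\rfloor+1$.*

**The cost of the basis.** The vectors $g_0,\dots,g_{T-1}$ span $\mathcal V_T$ and can be computed in $T$ passes. For this task no pass can be saved in small memory.

**Proposition 4.6.** *Let $T\ge2$ and $d\ge CT^2$. A $(T-1)$-pass algorithm that returns a basis of $\mathcal V_T$ with probability at least $2/3$ needs memory $\Omega(d^2/T^4)$, even at precision $O(T+\log d)$.*

## 5 Conclusion

In the regime of Corollary 4.5, the pass count of the strong construction of Anonymous (2026) can be improved from $T+1$ to $\lfloor T/2\rfloor+1$, and no further. Our algorithm saves passes at the price of more arithmetic per pass, and we have not optimized the powers of $T$ in either memory bound.

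The lower bound uses the whole Krylov space. Its hard direction is a combination of GD residuals with very large coefficients, so it does not apply to weak coresets for bounded affine combinations. It also uses a worst-case row order. We leave open whether random order lowers the threshold.

## A Proofs for the Construction

**Proof of Lemma 3.1.** Every accumulated quantity is a sum of terms that each involve one row. By (2), the recorded vectors are $\Phi P^tr_0$ for $0\le t\le2\lfloor T/2\rfloor+1$, which covers all $t\le T$. At any time the algorithm stores $O(d\ell+T\ell)=O(d\ell)$ dyadic numbers. Multiplication by $H$ adds $O(L+\log(nd))$ bits to each number, so each has $O(T(L+\log(nd)))$ bits. □

We use three published results. The matrices in the first two have entries in $\{0,\pm1\}$ and are generated by $O(\log n)$ hash functions, each at most four-wise independent.

1. **Subspace embedding** (Nelson & Nguyễn, 2013). A random matrix $\Phi_1$ with $O(q^2/\theta^2)$ rows preserves all squared norms in a fixed subspace of dimension at most $q$ within a factor $1\pm\theta$, with probability $0.95$.
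2. **CountSketch** (Charikar et al., 2004). A random matrix $\Phi_2$ with $O(B\log n)$ rows allows each coordinate of a fixed $x\in\mathbb R^n$ to be estimated from $\Phi_2x$ within $\|x\|/\sqrt B$, with failure probability $1/(20n^2)$ per coordinate.
3. **Sparsification** (Batson et al., 2012). For a matrix $U$ with at most $q$ columns, one can compute weights on $O(q/\theta^2)$ rows that preserve every $\|Ux\|$ within a factor $1\pm\theta/2$.

**Proof of Lemma 3.2.** If $X=0$, return the empty set. Otherwise put
$$\theta=\epsilon/30,\qquad\delta=\theta/\sqrt q,\qquad\beta=80q/\theta^2,\qquad B=\lceil Cq\beta\delta^{-2}\log n\rceil .$$
Choose a prime $n'\in[n,2n]$. Let $\xi_1,\dots,\xi_n$ be pairwise independent and uniform on $\{1/n',2/n',\dots,1\}$, and set $D=\operatorname{diag}(\lceil\xi_i^{-1/2}\rceil)$. The sketch $\Phi$ stacks $\Phi_1$ and $\Phi_2D$, where $\Phi_1,\Phi_2,D$ are independent. It has the stated size.

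*Recovering rows.* The decoder computes $R$ such that $\Phi_1XR$ is an orthonormal basis of $\operatorname{col}(\Phi_1X)$. Condition on $\Phi_1$ being an embedding. Then $U=XR$ is a basis of $\operatorname{col}(X)$ with $\|U^\top U-I\|\le2\theta$ and $\|U\|_F^2\le2q$. Write $U_i$ for its $i$th row, viewed as a column vector.

Since $\mathbb E D_{ii}^2\le4(1+\ln n')$, Markov's inequality gives $\|DU\|_F^2=O(q\log n)$ with probability $0.95$. The decoder knows $\Phi_2DU=(\Phi_2DX)R$, and $DU$ has at most $n^2$ entries. With probability $0.95$, it therefore recovers every row of $DU$ within $\|DU\|_F/\sqrt B$. Dividing by $D_{ii}$ gives estimates with
$$\|\widetilde U_i-U_i\|\le\tfrac\delta2\sqrt{\xi_i/\beta}.$$

Define
$$\mathcal C=\{i:\|\widetilde U_i\|\ge\tfrac12\sqrt{\xi_i/\beta}\},\qquad S_0=\{i:\xi_i\le\beta\|U_i\|^2\}.$$
The decoder knows $\mathcal C$, and $S_0\subseteq\mathcal C$. The error in row $i$ is at most $\delta\|U_i\|$ on $S_0$, and at most $\delta\|\widetilde U_i\|$ on $\mathcal C$.

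*Good weights exist.* Let $\pi_i=\Pr[i\in S_0]$, with $U$ fixed. The rows with $\pi_i=0$ have total squared norm at most $1/\beta$. If $0<\pi_i<1$, then $\pi_i\ge\beta\|U_i\|^2/2$. Pairwise independence gives
$$\mathbb E\Big\|\sum_{\pi_i>0}\Big(\frac{\mathbf 1_{i\in S_0}}{\pi_i}-1\Big)U_iU_i^\top\Big\|_F^2\le\frac{4q}\beta=\frac{\theta^2}{20}.$$
Let $\Omega_0$ be diagonal, with entries $1/\pi_i$ on $S_0$ and zero elsewhere. With probability $0.95$, we have $\|U^\top\Omega_0U-I\|\le4\theta$. In that case $\|\Omega_0^{1/2}(\widetilde U-U)\|_F\le2\delta\sqrt q=2\theta$. So the singular values of $\Omega_0^{1/2}\widetilde U$ lie in $[1-6\theta,1+6\theta]$.

*Decoding.* The decoder solves a semidefinite feasibility problem to find weights on $\mathcal C$ with this last property. It then sparsifies them. The resulting diagonal matrix $\Omega$ has $O(q/\theta^2)$ nonzero entries, and the singular values of $\Omega^{1/2}\widetilde U$ lie within $7\theta$ of $1$. Because $\Omega$ is supported on $\mathcal C$,
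$$\|\Omega^{1/2}(\widetilde U-U)\|_F\le\delta\|\Omega^{1/2}\widetilde U\|_F\le2\theta.$$
Thus every nonzero $y=Ux$ satisfies
$$1-\epsilon\le\Big(\frac{1-9\theta}{1+2\theta}\Big)^2\le\frac{\|y\|_S^2}{\|y\|^2}\le\Big(\frac{1+9\theta}{1-2\theta}\Big)^2\le1+\epsilon .$$
The four failure probabilities sum to $0.2$. □

**Proof of Theorem 3.3.** Apply Lemmas 3.1 and 3.2 with $q=T+1$, and recall that all residuals over $\mathcal K_T$ lie in $\operatorname{col}(X)$. For the last claim, also accumulate $H$ in the first pass and run Step 3 from memory. □

## B Proofs of the Lower Bounds

Write $\gamma$ for standard Gaussian measure, $\phi$ for its density on $\mathbb R^m$, and $\sigma$ for the uniform probability measure on the unit sphere. Let $\mathbb B$ be the ball of radius $3\sqrt m$. We use the following standard estimates.

- The volume of $\mathbb B$ is at most $(3\sqrt{2\pi e})^m\le e^{3m}$, and $e^{-6m}\le\phi\le1$ on $\mathbb B$.
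- For a standard Gaussian $g\in\mathbb R^m$, each of the events $\|g\|>3\sqrt m$ and $\|g\|<\sqrt m/10$ has probability at most $e^{-m}$.
- A standard Gaussian matrix with at most $N$ rows and columns has norm above $3\sqrt N$ with probability at most $e^{-N/2}$ (Davidson & Szarek, 2001).

### B.1 Two geometric lemmas

For a subspace $V$ of dimension at most $K<m$ and any $\rho>0$,
$$\sigma\{v:\operatorname{dist}(v,V)\le\rho\}\le2^{m/2}\rho^{m-K}.\tag{6}$$
To see this, enlarge $V$ to dimension $K$ and write $B^j$ for the unit ball of $\mathbb R^j$. The segments from the origin to the set in (6) lie in $B^K\times\rho B^{m-K}$. Since $B^K\times B^{m-K}\subseteq\sqrt2B^m$, comparing volumes gives (6).

For unit vectors $v_1,\dots,v_K$, let $\rho_a$ denote the distance from $v_a$ to the span of its predecessors.

Let $\mathcal A\subseteq\mathbb R^{m\times m}$ have positive measure, and let $W\sim\mathcal A$ denote a standard Gaussian matrix conditioned on $\mathcal A$. For a unit vector $v$, the vector $Wv$ has the jointly measurable density
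$$f_{\mathcal A,v}(w)=\phi(w)\,\gamma\{W':wv^\top+W'(I-vv^\top)\in\mathcal A\}/\gamma(\mathcal A).$$
The first lemma shows that this density is rarely large, outside a very small set of directions $v$.

**Lemma B.1.** *Let $1\le K\le m/2$ be an integer and let $\gamma(\mathcal A)\ge e^{-Km}$. Let $\Delta\ge0$ and $\Delta'\ge(1+2K/m)\Delta+12m$. Then*
$$G=\Big\{v:\Pr_{W\sim\mathcal A}\big[f_{\mathcal A,v}(Wv)>e^{\Delta'}\big]>e^{-m}\Big\}$$
*satisfies $\sigma(G)\le e^{-\Delta}$.*

**Proof.** Suppose that $\beta=\sigma(G)>e^{-\Delta}$. The set $E_v=\{f_{\mathcal A,v}>e^{\Delta'}\}$ has volume at most $e^{-\Delta'}$. Define $\rho$ by $2^{m/2}\rho^{m-K}=e^{-m}\beta/4$.

Draw $W\sim\mathcal A$ and, independently, draw $v_1,\dots,v_K$ independently and uniformly from $G$. Let $\mathcal E$ be the event that $\rho_a>\rho$ and $Wv_a\in E_{v_a}$ for all $a$. We bound its probability from both sides.

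Put $G_W=\{v\in G:Wv\in E_v\}$. The variable $\sigma(G_W)/\beta$ lies in $[0,1]$ and has mean at least $e^{-m}$. It is therefore at least $e^{-m}/2$ with probability at least $e^{-m}/2$. For such $W$, (6) shows that each successive $v_a$ meets its two requirements with conditional probability at least $e^{-m}/4$. Hence
$$\Pr[\mathcal E]\ge(e^{-m}/2)(e^{-m}/4)^K\ge e^{-5mK}.$$

Now fix a tuple with all $\rho_a>\rho$. For an unconditioned Gaussian matrix, $Wv_a$ given $Wv_1,\dots,Wv_{a-1}$ is Gaussian with covariance $\rho_a^2I$. Its density is at most $\rho^{-m}$. Conditioning on $\mathcal A$ multiplies probabilities by at most $e^{Km}$, so
$$\Pr[\mathcal E]\le\big(e^m\rho^{-m}e^{-\Delta'}\big)^K.$$

Together these give $\Delta'\le6m+m\ln(1/\rho)$. By definition, $(m-K)\ln(1/\rho)<\Delta+3m$. Since $m/(m-K)\le1+2K/m\le2$, we obtain $\Delta'<(1+2K/m)\Delta+12m$, a contradiction. □

The second lemma shows that a bounded density puts little mass near most hyperplanes.

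**Lemma B.2.** *Let $m\ge4$, $\Delta\ge0$ and $t>0$. Suppose that $0\le f\le e^\Delta\mathbf 1_{\mathbb B}$ and $\int f\le1$. With $\Lambda=e^{5\Delta/m+28}$, the set of unit vectors*
$$G=\Big\{v:\int_{|\langle v,w\rangle|\le t}f(w)\,dw>\Lambda t\Big\}$$
*satisfies $\sigma(G)\le e^{-\Delta-4m}$.*

**Proof.** Suppose that $\beta=\sigma(G)>e^{-\Delta-4m}$. Let $K=\lfloor m/2\rfloor\ge m/3$, and draw $v_1,\dots,v_K$ independently and uniformly from $G$. Put $\psi(w)=\Pr[|\langle v_1,w\rangle|\le t]$. Hölder's inequality and $f\le e^{\Delta+6m}\phi$ give
$$(\Lambda t)^K\le\Big(\int f\psi\Big)^K\le\int f\psi^K\le e^{\Delta+6m}\Pr\big[|\langle v_a,g\rangle|\le t\text{ for all }a\big],$$
where $g$ is an independent standard Gaussian vector. Given the tuple and the earlier inner products, $\langle v_a,g\rangle$ is Gaussian with variance $\rho_a^2$. The last probability is therefore at most $t^K\,\mathbb E\prod_a\rho_a^{-1}$.

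Define $\rho$ by $2^{m/2}\rho^{m-K}=\beta$. By (6), given the earlier vectors, $\Pr[\rho_a\le x\rho]\le x^{m-K}$ for all $x>0$. As $m-K\ge2$, the conditional mean of $1/\rho_a$ is at most $2/\rho\le4\beta^{-2/m}$. Thus
$$\Lambda\le4\beta^{-2/m}e^{(\Delta+6m)/K}\le4e^{5\Delta/m+26}<\Lambda,$$
a contradiction. □

### B.2 The zero-testing game

Say that a random vector $w$ is *$(\Delta,\varepsilon)$-spread given $\mathcal F$* if it has a conditional density $f$ given $\mathcal F$ such that
$$\Pr[f(w)>e^\Delta\text{ or }w\notin\mathbb B]\le\varepsilon .$$
Suppose this holds, and let $G$ be a set of unit vectors determined by $\mathcal F$ with $\sigma(G)\le e^{-\Delta-4m}$. The cone over $G$ meets $\mathbb B$ in volume at most $e^{-\Delta-m}$, so
$$\Pr[\hat w\in G]\le\varepsilon+e^{-m}.\tag{7}$$

**Lemma B.3.** *Consider a deterministic $p$-round board protocol with independent inputs, a fixed speaking order and messages of $s'\le m^2/(8p^2)$ bits, where $m\ge8p$. Suppose that some of its players, labeled $0,\dots,p'$ with $p'\le p$, hold standard Gaussian $w_0,W_1,\dots,W_{p'}$ and speak in decreasing order in each round.*

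*Let $\Pi_j$ be the board just after the $j$th message of player $j$, with $\Pi_0$ empty. Let $\mathcal F_j$ be generated by $\Pi_j$ and the inputs of all players except $j$. Then, for $0\le j\le p'$, the vector $w_j$ is $(35pm,\,5pe^{-m})$-spread given $\mathcal F_j$.*

**Proof.** Put $K=\lfloor m/(2p)\rfloor\ge m/(4p)$. Define
$$\Delta_0=0,\qquad\Delta_j=(1+1/p)(\Delta_{j-1}+4m)+12m,\qquad\varepsilon_j=(4j+1)e^{-m}.$$
For $j\le p$, we have $\Delta_j\le20(e-1)pm\le35pm$ and $\varepsilon_j\le5pe^{-m}$. We show by induction that $w_j$ is $(\Delta_j,\varepsilon_j)$-spread given $\mathcal F_j$. For $j=0$ the conditional density is $\phi$, and the claim holds.

For $j\ge1$, let $\mathcal A_j$ be the set of inputs on which player $j$ would write its messages in $\Pi_j$. This set depends only on $\Pi_j$. Given $\mathcal F_j$, we have $W_j\sim\mathcal A_j$, so $w_j$ has conditional density $f_j=f_{\mathcal A_j,\hat w_{j-1}}$.

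Once the other inputs are fixed, these messages partition the inputs of player $j$ into at most $2^{ps'}$ cells, and $\mathcal A_j$ is the cell containing $W_j$. Hence
$$\Pr[\gamma(\mathcal A_j)<e^{-Km}]\le2^{ps'}e^{-Km}\le e^{-m}.$$
If $\gamma(\mathcal A_j)\ge e^{-Km}$, let $G$ be the set in Lemma B.1 for $\Delta=\Delta_{j-1}+4m$ and $\Delta'=\Delta_j$. Otherwise let $G$ be empty.

We now use the speaking order. The information in $\mathcal F_{j-1}$ determines the board until player $j-1$ speaks in round $j$. Player $j$ speaks earlier in that round. Thus $\mathcal F_{j-1}$ determines $\Pi_j$, and hence $G$. By (7),
$$\Pr[\hat w_{j-1}\in G]\le\varepsilon_{j-1}+e^{-m}.$$

When $\gamma(\mathcal A_j)\ge e^{-Km}$ and $\hat w_{j-1}\notin G$, the event $f_j(w_j)>e^{\Delta_j}$ has probability at most $e^{-m}$ given $\mathcal F_j$. Finally, $\Pr[w_j\notin\mathbb B]\le e^{-m}$. The errors sum to $\varepsilon_{j-1}+4e^{-m}=\varepsilon_j$. □

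**Proof of Lemma 4.1.** The inequality is preserved by averaging, so fix the public randomness. Put $\Delta=35pm$. The order (3) allows two applications of Lemma B.3.

First apply it to players $0,\dots,p$. It shows that $w_p$ is $(\Delta,5pe^{-m})$-spread given $\mathcal F_p$, with density $f_p$. Player $p$ writes nothing after $\Pi_p$, so $\mathcal F_p$ determines $\mathcal O$. It also determines $u_{p-1}$.

Next apply it to players $k,k-1,\dots,p+1$, relabeled $0,\dots,p-1$ and with their matrices transposed. It shows that $u_{p-1}$ is $(\Delta,5pe^{-m})$-spread given $\mathcal F'$. Here $\mathcal F'$ is generated by the first $p-1$ messages of player $p+1$ and the inputs of all other players. Since player $p$ speaks first in round $p$, $\mathcal F'$ determines $\Pi_p$. It also determines $\hat w_{p-1}$, and hence $f_p$.

Let $f=f_p\mathbf 1_{\{f_p\le e^\Delta\}}\mathbf 1_{\mathbb B}$ and $t'=30^pt$. Let $G$ be the set in Lemma B.2 for $f$ and $t'$. Both $\mathcal F'$ and $\mathcal F_p$ determine $G$. By (7), $\Pr[\hat u_{p-1}\in G]\le6pe^{-m}$. Truncating $f_p$ to $f$ removes expected mass at most $5pe^{-m}$. For $\alpha=\langle\hat u_{p-1},w_p\rangle$, conditioning on $\mathcal F_p$ therefore gives
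$$\Pr[\mathcal O,\ |\alpha|\le t']\le e^{175p+28}\,t'\Pr[\mathcal O]+11pe^{-m}.$$

The product in (4) also equals $\alpha\prod_{j=0}^{p-1}\|u_j\|\|w_j\|$. Hence
$$|\alpha|=|\zeta|\prod_{j=0}^{p-1}\frac{\|u_{p+j}\|}{\|w_j\|}\le30^p|\zeta|,$$
except with probability $2pe^{-m}$. The lemma follows because $30^pe^{175p+28}\le e^{210p}$. □

### B.3 Reduction to Krylov coresets

**Proof of Lemma 4.2.** Let $y^\top$ be row $i$ of $M_k$, and let $\mathcal R_{k-1}$ be the span of the other rows. Put $\mathcal R_{j-1}=M_j^\top\mathcal R_j$ for $j=k-1,\dots,1$. Almost surely, each of these spaces has dimension $m$. Let $V_j\in\mathbb R^{N\times m}$ be an orthonormal basis of $\mathcal R_j^\perp$, chosen as a measurable function of $\mathcal R_j$.

Reveal the rows of $M_k$ other than $y^\top$. Then, for $j=k-1,\dots,1$, reveal $(I-V_jV_j^\top)M_j$, which determines $\mathcal R_{j-1}$. Each $V_j$ is fixed before any part of $M_j$ is revealed. So $y$, the matrices $V_j^\top M_j$ and $g$ remain independent standard Gaussians.

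Next reveal $(I-V_{k-1}V_{k-1}^\top)y$ and all the matrices $V_j^\top M_j(I-V_{j-1}V_{j-1}^\top)$. Given everything revealed,
$$u_0=V_{k-1}^\top y,\qquad W_j=V_j^\top M_jV_{j-1},\qquad w_0=V_0^\top g$$
are independent standard Gaussians. We may therefore take them as the inputs of the game, and the revealed data as independent public randomness. Each player $j\ge1$ can then reconstruct $M_j$.

The space $\mathcal R_0$ is spanned by the rows of $\Gamma$ other than row $i$. Thus $v^{(i)}=V_0w_0$, which player $0$ knows. Since $M_j$ maps $\mathcal R_{j-1}^\perp$ into $\mathcal R_j^\perp$, we have $M_jV_{j-1}=V_jW_j$ for $j<k$. Also $M_kV_{k-1}=e_iu_0^\top$. Hence
$$\Gamma V_0=e_iu_0^\top W_{k-1}\cdots W_1=\Big(\prod_{j=0}^{k-1}\|u_j\|\Big)e_i\hat u_{k-1}^\top ,$$
which gives the formula for $\Gamma v^{(i)}$.

It also shows that $\mathcal R_0^\perp$ is the orthogonal sum of $\ker\Gamma$ and the line spanned by $z=V_0\hat u_{k-1}$. So $v^{(i)}=v^{(0)}+\langle g,z\rangle z$, and $\langle g,z\rangle=\zeta$. Given the matrices, $\zeta$ and $v^{(0)}$ are orthogonal components of $g$, and $\zeta$ is standard Gaussian. This proves the independence claim. □

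**Proof of Lemma 4.3.** Except with probability $e^{-250p}+(2k+1)e^{-m}$, we have
$$|\zeta|\ge e^{-250p},\qquad\|v^{(i)}\|,\|M_j\|\le3\sqrt N,\qquad\|u_j\|\ge\sqrt m/10$$
for all $j$. Assume these bounds. Rounding changes each object by at most $N/Q\le1$ in norm, so none is replaced by zero.

Put $J=E+E^\top+EE^\top$. By (5), $P-I$ annihilates $\mathbf 1$ and the padding coordinates, and maps $(x,-x)$ to $(Jx,-Jx)$. Since $(P-I)^kr_0\in\mathcal U_T$, this space contains $(y,-y)$, where
$$y=J^kh/(\tau_1\cdots\tau_k).$$

Expand $J^kh$ into $3^k$ words in the letters $E$, $E^\top$ and $EE^\top$. The $l$th letter to be applied acts on a vector in a single layer $j\le l-1$. On that layer, $E$ has norm at most $4\tau_{j+1}\le4\tau_l$. The other two letters vanish there if $j=0$, and otherwise have norm at most $4\tau_j\le4\tau_l/Q$. Hence the words other than $E^k$ contribute at most $3^k4^{k+1}/Q$ to $y$ in norm.

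The word $E^k$ contributes $\widetilde M_k\cdots\widetilde M_1\widetilde v$ on layer $k$. This vector is within $(k+1)4^kN/Q$ of $N^{-(k+1)/2}\Gamma v^{(i)}$. Let $e_{k,i}$ be the coordinate vector for position $i$ of layer $k$. By Lemma 4.2, $y=a\,e_{k,i}+y'$ with
$$|a|\ge e^{-250p}15^{-k}d^{-1/2},\qquad\|y'\|\le12^kd/Q.$$
Since $10\cdot180^k\le e^{13p}$, the choice of $Q$ gives $|a|>10d^{3/2}\|y'\|$. In particular, $\|y\|>9d^{3/2}\|y'\|$.

Let $S$ satisfy (1). All entries of $r_0$ lie in $[1,9]$, so its total weight is at most $\|r_0\|_S^2\le81d^2$. If $S$ does not hit $i$, then
$$\|(y,-y)\|_S^2\le81d^2\|y'\|^2<\|y\|^2/d .$$
This contradicts (1). □

**Proof of Theorem 4.4.** For large $C$, the assumption $d\ge Cp^2$ gives
$$m\ge d/(24p)>310p+3\ln d.\tag{8}$$
Suppose the algorithm has memory $s\le cd^2/p^5$. Run $250p$ independent copies in parallel, and discard any output with more than $cd/p^2$ rows. Let $\mathcal L$ be the set of indices hit by some remaining output. For small $c$, we have $|\mathcal L|\le m/2$, and the total memory is $s'=250ps\le m^2/(8p^2)$.

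Stream the rows of (5) by layers in the order (3), with both copies of each layer together and the padding last. On the instance built from $v^{(0)}$, averaging gives an index $i$ with $\Pr[i\notin\mathcal L]\ge1/2$. Fix this $i$. Let $\mathcal O$ be the event that $i\notin\mathcal L$ on the instance built from $v^{(i)}$.

By Lemma 4.2, player $j$ can generate the rows and labels of layer $j$. The players simulate the passes by writing the memory state on the board. Hence Lemma 4.1 applies to $\mathcal O$.

Outside the exceptional event of Lemma 4.3, $\mathcal O$ requires every copy to fail. With (8), this gives
$$\Pr[\mathcal O]\le3^{-250p}+e^{-250p}+5pe^{-m}\le3e^{-250p}.$$

Now put $t=1/(4Q)$ and condition on $|\zeta|\le t$. By independence, this does not change the distribution of the run on $v^{(0)}$. The vectors $Qv^{(i)}/\sqrt N$ and $Qv^{(0)}/\sqrt N$ differ by at most $Q|\zeta|\le1/4$ in $\ell_1$ norm. So their rounded versions differ with probability at most $1/4$ over $\vartheta$. When they agree, the two instances are identical. Therefore $\Pr[\mathcal O\mid|\zeta|\le t]\ge1/4$.

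Since $\Pr[|\zeta|\le t]\ge t/2$, Lemma 4.1 yields
$$t/8\le3e^{-40p}\,t+13pe^{-m}.$$
It follows that $e^m\le832pQ\le1664\,p\,e^{300p}d^3$, which contradicts (8). □

### B.4 Computing the Krylov space

**Proof of Proposition 4.6.** Put $p=T-1$ and $m=\lfloor d/T\rfloor$, and define $Q$ as before. Suppose the memory is at most $m^2/(8p^2)$. Draw standard Gaussian $w_0,W_1,\dots,W_p$. Divide them by $\sqrt m$, round to multiples of $1/Q$, and replace any object of norm above $4$ by zero. Call the results $\widetilde w_0$ and $\widetilde W_j$.

Use layers $0,\dots,p$ of dimension $m$, padded to total dimension $d$. Let $A=I+E$, where $E$ maps layer $j-1$ to layer $j$ by $\widetilde W_j$ and is zero elsewhere. Let $x_0=0$, and let $r_0$ equal $\widetilde w_0$ on layer $0$ and vanish elsewhere. Stream the layers in decreasing order.

Here $g_0=r_0$ and $H=I+E+E^\top+E^\top E$. Only the term $E$ raises the layer. So the projection of $\mathcal V_T$ onto layer $p$ is spanned by $\widetilde W_p\cdots\widetilde W_1\widetilde w_0$.

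Except with probability $O(pe^{-m/2})$, this vector is within $(p+1)4^pm/Q$ of a multiple of $\hat w_p$ whose norm is at least $10^{-p-1}$. A correct output then determines a line within distance $e^{-200p}$ of $\hat w_p$. By (6), the unit vectors that are this close to a given line have measure at most
$$2^{m/2}e^{-200p(m-1)}\le e^{-35pm-4m}.$$

Fix the algorithm's randomness. Its output is then determined by $\mathcal F_p$ of Lemma B.3. By (7), it succeeds with probability $O(pe^{-m/2})$, which is less than $2/3$ for large $C$. The memory must therefore exceed $m^2/(8p^2)=\Omega(d^2/T^4)$. □
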